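# Quantum Limits to Incoherent Imaging with a Changing Point-Spread Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum limits to the imaging of extended objects are usually derived for calibrated optics. We ask how many photons must share one point-spread function for those limits to survive when the function is unknown and changes arbitrarily after every $m$ photons. We assume an arbitrary subdiffraction object, a shift-invariant point-spread function, and ideal collective measurements. In every dimension we find the least $m$ at which the photon cost of the $\mu$th central moment scales with the object size as it does for calibrated optics. It is $\lceil\mu/2\rceil+1$ in one dimension, and $2,3,4,5,7,8,\dots$ for $\mu=2,3,\dots$ in two. In one dimension with $m\ge3$, each photon short of the threshold costs two more powers of the object size. At and above the threshold, for one-dimensional objects with infinite support, we also find the exact local minimax error in the range of photon numbers where the moment first becomes resolvable. Its prefactor tends to the calibrated one as $m\to\infty$.

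## I. Introduction

Spatial-mode demultiplexing (SPADE) can estimate features of an incoherent object far below the diffraction limit [1,2]. The semiparametric theory of Tsang, Albarelli, and Datta [3] lets the object be arbitrary. For an object of size $\Delta\ll1$, the optimal scaling of the error of each moment with $\Delta$ is known [4,5], and the prefactors have been studied numerically [6].

These results take the point-spread function (PSF) as given. Behind a turbulent medium, however, a faint object may deliver only a few photons before the PSF changes. Each change brings a new infinite-dimensional nuisance parameter, so the nuisance parameters grow in number with the data and cannot be learned. This is a quantum form of the Neyman–Scott problem [7]. It raises a question with an integer answer: *how many photons must see the same PSF for a given moment to remain quantum-limited?*

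Several earlier works are close to this question. Speckle interferometry and closure phases use second- and third-order correlations to cancel unknown phases [8], and two-photon interference can overcome Rayleigh's curse [9]. Lian, Zhu, and Cao [10] proved that a static unknown PSF costs no information about the separation of two equally bright sources. They also showed that momentum-resolved two-photon interference removes the PSF and keeps half of the small-separation information. Evolving PSFs and more general objects were left open there.

Mokeev *et al.* [11] and Sirotin *et al.* [12] proposed joint processing of stored photons to bypass an unknown PSF or atmospheric turbulence, the latter for two-source separation as well as more general image parameters. Zhang *et al.* [13] showed that a *calibrated* linear array of $m$ single-mode telescopes has the single-aperture information scaling for moments up to order $2m-2$.

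Here we determine the photon threshold for every moment of an arbitrary object in any dimension. In one dimension we also determine the cost below the threshold and the exact error above it. To our knowledge these results are new. The measurement behind them extends the two-photon scheme of Ref. [10] to $m$ photons. It turns each group of photons into an array of $m$ telescopes at random positions, from whose quantum state the PSF has dropped out.

## II. Preview of the main results

Call $m$ photons that share a PSF a *frame*, and let $N$ be the total photon number. Throughout, $\mu\ge2$ is the order of the moment and

$$
n=\lceil\mu/2\rceil,\qquad \ell=\lfloor\mu/2\rfloor,\qquad \iota=n-\ell\in\{0,1\}.
$$

With calibrated optics, estimating the $\mu$th central moment with an error $o(\Delta^\mu)$ requires $N\gg\Delta^{-2n}$. In $d$ dimensions, the same budget suffices for a changing PSF if and only if

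$$
m\ge m_*\equiv\binom{\ell-1+d}{d}+1+\iota. \tag{2.1}
$$

| $\mu$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $m_*$ for $d=1$ | 2 | 3 | 3 | 4 | 4 | 5 | 5 |
| $m_*$ for $d=2$ | 2 | 3 | 4 | 5 | 7 | 8 | 11 |

No smoothness of the wavefront is assumed, so the threshold is independent of the number of speckles.

For $d=1$ and $3\le m<m_*$, the necessary and sufficient budget becomes $N\gg\Delta^{-2n-2(m_*-m)}$.

For $d=1$ and $m\ge m_*$, under the conditions of Theorem 3, the least mean-square error of the normalized moment is asymptotically $\mathsf V_m/(N\Delta^{2n})$ with an explicit $\mathsf V_m$. For the second moment,

$$
\mathsf V_m=\frac{m}{m-1}\,\mathsf V_\infty, \tag{2.2}
$$

where $\mathsf V_\infty$ is the calibrated value. One photon per frame is lost, just as one observation per group is lost in the classical Neyman–Scott example. Higher moments obey different formulas, but $\mathsf V_m\to\mathsf V_\infty$ for all of them.

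Section III removes the PSF from the problem, and Sec. IV develops lower bounds. Section V proves the thresholds, and Sec. VI gives the exact error.

## III. Eliminating the point-spread function

### A. Model

Write a source position as $\Delta Y\in\mathbb R^d$, where $0<\Delta\le1$ is known and $Y$ has an unknown distribution $F$ on the unit ball. As in Ref. [3, Sec. VI C], each photon has the state

$$
\rho(F,\Psi)=\int F(dY)\,|\psi_Y\rangle\langle\psi_Y|,\qquad \psi_Y(k)=\Psi(k)e^{-i\Delta k\cdot Y}. \tag{3.1}
$$

The pupil function $\Psi$ is the Fourier transform of the PSF, and $w=|\Psi|^2$ is a probability density.

We assume only that $w\le W$ for a known envelope $W$ with $\int W\ge1$ and with finite moments of all orders. For example, $W$ may be constant on an aperture. The phase of $\Psi$ is any measurable function. A shift of the object is a linear phase, so we take $F$ to have zero mean.

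The observer receives $L$ frames, or $N=Lm$ photons, in the state

$$
\bigotimes_{l=1}^{L}\rho(F,\Psi_l)^{\otimes m}. \tag{3.2}
$$

The parameter of interest is $\beta_\mu=\int F(dY)(\xi\cdot Y)^\mu$ for a unit vector $\xi$. Mixed moments are finite linear combinations of such parameters. Estimators are clipped to $[-1,1]$.

Let $\mathsf E$ be the mean-square error and define the minimax risk

$$
\mathsf R=\inf\ \sup_{F,\Psi_1,\dots,\Psi_L}\mathsf E,
$$

where the infimum is over all measurements of Eq. (3.2) and all estimators. In the *calibrated model*, every $\Psi_l$ equals one known $\Psi$. Unless stated otherwise, limits are taken as $\Delta\to0$ with $d,m,\mu,W$ fixed.

### B. The reduced model

Let $\ell^2(S_m)$ be the space of functions on the permutation group, with the uniform probability measure. For $K=(k_1,\dots,k_m)$ and $\mathbf Y=(Y_1,\dots,Y_m)\sim F^{\otimes m}$, define $K_\pi=(k_{\pi(1)},\dots,k_{\pi(m)})$ and

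$$
\phi_{\mathbf Y}(\pi)=e^{-i\Delta K_\pi\cdot\mathbf Y},\qquad 
\tau_K=\mathbb E_{\mathbf Y}|\phi_{\mathbf Y}\rangle\langle\phi_{\mathbf Y}|. \tag{3.3}
$$

In the *reduced model*, each frame supplies a classical record $K\sim w^{\otimes m}$ and a quantum system in the state $\tau_K$. This state does not involve $\Psi$.

**Lemma 1.** *(a) One fixed measurement converts each frame into the reduced model, whatever $F$ and $\Psi$ are.*

*(b) Fix $w$, $\Delta$, $L$, and any set of objects. The minimax risk over all pupil functions with $|\Psi_l|^2=w$ equals the minimax risk of the reduced model.*

*Proof.* The map $\Phi(K)\mapsto\Phi(K_\pi)$ is an isometry from $L^2(\mathbb R^{dm})$ into $L^2(\mathbb R^{dm})\otimes\ell^2(S_m)$. It sends $\bigotimes_j\psi_{Y_j}$ to $[\prod_a\Psi(k_a)]\,\phi_{\mathbf Y}(\pi)$. Measuring $K$ proves (a). Part (b) is proved in Appendix A. ∎

The measurement records which pupil points were occupied, but not which photon occupied which point. It plays the role of conditioning on a sufficient statistic for the nuisance parameter [14].

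### C. Averaging over the other photons

Let $\omega=e^{2\pi i/m}$. For $d=1$ and $1\le j<m$, define

$$
u_j(\mathbf Y)=\frac1{(m-1)!}\sum_{\pi:\,\pi(1)=1}\Big(\sum_{b=1}^m\omega^{\pi(b)-1}Y_b\Big)^{j}. \tag{3.4}
$$

Sums of this type appear in Good's formula for cumulants [15]. Each $u_j$ is real, because conjugation permutes $\omega,\dots,\omega^{m-1}$, and it is monic of degree $j$ in $Y_1$.

**Lemma 2.** *Let $P$ be a polynomial of degree $j$. The average of $P(K_\pi)$ over the permutations with $\pi(1)=a$ is a polynomial of degree at most $j$ in $k_a$, with coefficients that depend on $K$ but not on $a$. If $d=1$, $j<m$, and $P(K_\pi)=(K_\pi\cdot\mathbf Y)^j$, its coefficient of $k_a^j$ is $u_j(\mathbf Y)$.*

*Proof.* The average of a monomial involves a sum over distinct indices other than $a$. Inclusion–exclusion rewrites it, without raising the degree, in terms of $k_a$ and the power sums

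$$
\sum_{b\ne a}k_b^\alpha=\sum_bk_b^\alpha-k_a^\alpha,\qquad|\alpha|\ge1.
$$

The full sums do not depend on $a$, and the term of degree $j$ is found by setting them to zero. For $d=1$, the full sums of degrees $1,\dots,m-1$ vanish at the complex configuration $(1,\omega,\dots,\omega^{m-1})$. Evaluating the identity there with $k_a=1$ gives Eq. (3.4). ∎

## IV. Lower bounds from parametric submodels

### A. Submodels

Fix an object $F_0$ on whose support no nonzero polynomial vanishes identically. The uniform distribution qualifies, as does any distribution with infinite support if $d=1$. For a real polynomial $p$, put

$$
F_\theta=(1+\theta p)F_0,\qquad|\theta|\le\theta_0,\qquad\theta_0\sup_{|Y|\le1}|p|\le\tfrac12. \tag{4.1}
$$

A dot denotes $\partial/\partial\theta$, and $s=p/(1+\theta p)$ is the classical score.

The Gram matrix of the monomials is positive definite, so $p$ can be chosen to give any prescribed derivatives to finitely many moments. These derivatives do not depend on $\theta$. We always keep the normalization and the mean fixed and set $\dot\beta_\mu=1$.

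The Helstrom information is the squared norm of the score operator $S$ [3], or equivalently

$$
J(\rho)=\sup_h\frac{(\operatorname{tr}h\dot\rho)^2}{\operatorname{tr}\rho h^2} \tag{4.2}
$$

over bounded Hermitian $h$. We use the same definition for unnormalized blocks of a state. It is additive over direct sums and over tensor products of states.

**Lemma 3** (van Trees inequality [16]). *Let $\lambda$ be a smooth probability density on $[-\theta_0,\theta_0]$ that vanishes at the ends and has $I_\lambda=\int\dot\lambda^2/\lambda<\infty$. For any admissible $w$,*

$$
\mathsf R\ge\Big[L\int d\theta\,\lambda\,\mathbb E_KJ(\tau_K)+I_\lambda\Big]^{-1}. \tag{4.3}
$$

*In the calibrated model, $L\,\mathbb E_KJ(\tau_K)$ is replaced by $NJ(\rho)$.*

*Proof.* By Lemma 1(b), we may work in the reduced model. Let $\delta$ be the first-moment operator of the estimator minus $\beta_\mu$. Use the inner product $\langle h,g\rangle=\operatorname{Re}\operatorname{tr}\Omega hg$, where $\Omega$ is the total state, with an average over the records when they are present.

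Then $\mathsf E\ge\|\delta\|^2$, and integration by parts gives $1=\int d\theta\,\lambda\langle S+\dot\lambda/\lambda,\delta\rangle$. Apply the Cauchy–Schwarz inequality and $\langle S,1\rangle=0$. ∎

### B. Purification

Let $\nu$ be a probability measure for $k$, and let $G$ be a compactly supported one for $Y$ with $\dot G=sG$. Put $e_k(Y)=e^{i\Delta k\cdot Y}\in L^2(G)$, and let $\sigma$ be the state on $L^2(\nu)$ with kernel $\langle e_k,e_{k'}\rangle$. Three cases will be needed:

1. For $\nu=w$ and $G=F_\theta$, $\sigma$ is unitarily equivalent to $\rho$.
2. For $\nu$ uniform on $\{K_\pi\}$ and $G=F_\theta^{\otimes m}$, $\sigma$ is $\tau_K$. The classical score is $\sum_js(Y_j)$.
3. For $\nu$ uniform on $\{k_a\}$ and $G=F_\theta$, $\sigma$ is the one-photon state of an array. We call it $\sigma_K$.

The next lemma is a form of the purification bound [17], which Ref. [4] applied to imaging together with orthogonal polynomials and Cholesky factors.

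**Lemma 4.** *Suppose that a bounded operator $A$ on $L^2(G)$ obeys $\langle e_k,(A+A^\dagger)e_{k'}\rangle=\langle e_k,se_{k'}\rangle$ for $k,k'\in\operatorname{supp}\nu$. Then*

$$
J(\sigma)\le4\int\nu(dk)\,\|Ae_k\|^2. \tag{4.4}
$$

*Proof.* Define $(Zf)(k)=\langle e_k,f\rangle$. Then $\sigma=ZZ^\dagger$ and $\dot\sigma=Z(A+A^\dagger)Z^\dagger$. Hence $|\operatorname{tr}h\dot\sigma|\le2\|ZA^\dagger\|_2(\operatorname{tr}\sigma h^2)^{1/2}$, and $\|ZA^\dagger\|_2^2$ is the integral in Eq. (4.4). ∎

**Corollary 1.** *If the moments of orders up to $2n-2$ are fixed along the submodel, then, uniformly in $\theta$ and $K$,*

$$
J(\rho)\le C\Delta^{2n},\qquad J(\tau_K)\le C(\Delta|K|)^{2n}. \tag{4.5}
$$

*Proof.* Let $\Pi$ project onto the polynomials of degree less than $n$. In both cases $\Pi s\Pi=0$, so $A=\frac12(1+\Pi)s(1-\Pi)$ obeys $A+A^\dagger=s$. Taylor's theorem gives $\|(1-\Pi)e_k\|\le C(\Delta|k|)^n$. ∎

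The first bound is the known scaling law [4,5].

### C. Finite pupils

Restricting $\sigma_K^{\otimes m}$ to tuples of distinct pupil points gives $(m!/m^m)\tau_K$. Extending $h$ by zero in Eq. (4.2) therefore yields

$$
J(\tau_K)\le\frac{m^{m+1}}{m!}J(\sigma_K). \tag{4.6}
$$

Now let $\nu$ have a fixed finite support. Let $Q_j$ project onto the polynomials of degree at most $j$ that are orthogonal in $L^2(\nu)$ to all those of lower degree. The following estimate extends the one-dimensional argument of Ref. [13].

**Lemma 5.** *In cases 2 and 3, $Q_i\dot\sigma Q_j=O(\Delta^{i+j})$. For small $\Delta$,*

$$
J(\sigma)\le C\sum_{i,j}\Delta^{-2\min(i,j)}\|Q_i\dot\sigma Q_j\|_2^2, \tag{4.7}
$$

*where $C$ may depend on $K$ and $\theta$. The same holds on any subspace invariant under $\sigma$, $\dot\sigma$, and the $Q_j$.*

*Proof.* Put $\mathsf D=\sum_j\Delta^jQ_j$. Uniformly on the support of $G$,

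$$
\mathsf D^{-1}e^{-i\Delta k\cdot Y}\longrightarrow\sum_jQ_j(-ik\cdot Y)^j/j!.
$$

This proves the first claim and shows that $\mathsf D^{-1}\sigma\mathsf D^{-1}$ converges.

Suppose that a vector $x$ is in the kernel of the limit. Then $\sum_j\langle x,Q_j(-ik\cdot Y)^j\rangle/j!$ is the zero polynomial in $Y$. Each $Q_jx$ is thus orthogonal to the monomials of degree $j$, and so $x=0$.

It follows that $\sigma\ge c\mathsf D^2$, and hence $\operatorname{tr}\sigma h^2\ge\frac c2\sum_{i,j}\Delta^{2\min(i,j)}\|Q_ihQ_j\|_2^2$. The Cauchy–Schwarz inequality completes the proof. ∎

## V. Photon thresholds

### A. An estimator

Let $D_r=\binom{r-1+d}{d}$ be the dimension of the space of polynomials of degree less than $r$. Define

$$
r(\mu)=\max\{r\le\ell:\ D_r+1+\iota\le m\}. \tag{5.1}
$$

**Proposition 1.** *If $m\ge3$, or if $m=\mu=2$, then*

$$
\mathsf R=O\!\left(\Delta^2+\frac1{N\Delta^{2\mu-2r(\mu)}}\right). \tag{5.2}
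$$

*The bound is achieved by measuring each frame separately, in a way that depends on neither $F$ nor the $\Psi_l$.*

*Proof.* See Appendix B. ∎

The idea is to weight the occupied pupil points so that all polynomials of degree less than $r$ cancel. This requires $D_r+1$ points and produces a dark mode of amplitude $O(\Delta^r)$, like the $r$th mode in SPADE. An odd moment is read from the interference of two such modes, which requires one more point.

### B. The threshold in any dimension

**Theorem 1.** *Let $d\ge1$ and $\mu\ge2$, and define $m_*$ by Eq. (2.1).*

*(a) Even in the calibrated model, $\mathsf R\to0$ only if $N\Delta^{2n}\to\infty$.*

*(b) If $m\ge m_*$, then $\mathsf R\to0$ whenever $N\Delta^{2n}\to\infty$.*

*(c) If $m<m_*$, there is a choice of $N(\Delta)$ with $N\Delta^{2n}\to\infty$ for which $\mathsf R$ stays bounded away from zero.*

*Proof.* Take $F_0$ uniform and keep all moments of order less than $\mu$ fixed. Part (a) follows from Lemma 3 and Corollary 1. Part (b) follows from Proposition 1, since $m\ge m_*$ gives $r(\mu)=\ell$.

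For part (c), note that $\dot\sigma_K$ has the kernel

$$
\int F_0(dY)\,p(Y)e^{-i\Delta(k_a-k_b)\cdot Y}=O(\Delta^\mu).
$$

For almost every $K$, the polynomials of degree less than $r$ span a space of dimension $\min(m,D_r)$ on $\{k_a\}$. Indeed, the relevant minors are polynomials in $K$ that do not vanish identically.

If $\mu$ is even, then $m\le D_\ell$, so $Q_j=0$ for $j\ge\ell$.

If $\mu$ is odd, then $m\le D_\ell+1$. Hence $Q_j=0$ for $j>\ell$, and $Q_\ell$ is a real projector of rank at most one. The $\Delta^\mu$ term of $\dot\sigma_K$ is now an antisymmetric matrix, so $Q_\ell\dot\sigma_KQ_\ell=O(\Delta^{\mu+1})$.

In either case, Eqs. (4.6) and (4.7) give $J(\tau_K)=O(\Delta^{2\mu-2\ell+2})=O(\Delta^{2n+2})$ for each $\theta$ and almost every $K$. By Eq. (4.5) and dominated convergence,

$$
\varepsilon(\Delta)\equiv\Delta^{-2n}\int d\theta\,\lambda\,\mathbb E_KJ(\tau_K)\longrightarrow0.
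$$

Choose $L$ so that $L\Delta^{2n}\to\infty$ but $L\Delta^{2n}\varepsilon(\Delta)\to0$. Lemma 3 then gives $\liminf\mathsf R\ge1/I_\lambda$. ∎

### C. Below the threshold

**Theorem 2.** *Let $d=1$ and $m\ge3$, and put $\gamma=\max(n,\,2n+1-m)$. Then $\mathsf R\to0$ if and only if $N\Delta^{2\gamma}\to\infty$.*

*Proof.* For $d=1$, $r(\mu)=\min(\ell,m-1-\iota)$ and $\mu-r(\mu)=\gamma$. Proposition 1 gives sufficiency.

For $m\ge n+1$, necessity is Theorem 1(a). For $m\le n$, Appendix C shows that $J(\sigma_K)\le C(\Delta|K|)^{2\gamma}$ uniformly in $K$ and $\theta$. Necessity then follows from Eq. (4.6) and Lemma 3. ∎

The restriction $m\ge3$ is needed. For $m=1$, $\tau_K$ is trivial. For $m=2$, it is the same for $F$ and its mirror image, so odd moments are not identifiable.

Three photons per frame already give $\gamma<\mu$ for every $\mu$. They therefore beat the scaling $1/(N\Delta^{2\mu})$ of the direct-imaging estimator in Ref. [3], which has the benefit of a known Gaussian PSF.

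## VI. The exact error in one dimension

Let $d=1$ and $m\ge n+1$. Fix a pupil density $w\le W$ and a zero-mean object $F_0$ with infinite support. The pupil enters the answer through

$$
g_n=\min_P\int dk\,w(k)P(k)^2,\qquad 
\hat g_n(K)=\min_P\frac1m\sum_{a=1}^mP(k_a)^2,\qquad
\bar g_n=\mathbb E_K\hat g_n(K), \tag{6.1}
$$

where $P$ runs over the monic polynomials of degree $n$. The object enters through

$$
\eta_m=\min_{c}\,\mathbb E\Big(u_\ell-\sum_{j=1}^{n-2}c_ju_j\Big)^2,\qquad
\eta_\infty=\min_c\,\mathbb E\Big(Y^\ell-\sum_{j=0}^{n-2}c_jY^j\Big)^2, \tag{6.2}
$$

with expectations under $F_0$ and with empty sums equal to zero. Define

$$
\mathsf V_m=\frac{m-1}{m}\,\frac{(n!)^2\,\eta_m}{4^\iota\,\bar g_n},\qquad
\mathsf V_\infty=\frac{(n!)^2\,\eta_\infty}{4^\iota\,g_n}. \tag{6.3}
$$

Let $\mathsf R_\epsilon$ be the minimax risk when $F$ is within total-variation distance $\epsilon$ of $F_0$ and $|\Psi_l|^2=w$ for all $l$.

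**Theorem 3.** *Under these assumptions, let $\Delta\to0$ with $M\equiv N\Delta^{2n}\to\infty$ and $M\Delta^2\to0$. Then*

$$
\lim_{\epsilon\to0}\liminf M\mathsf R_\epsilon=\lim_{\epsilon\to0}\limsup M\mathsf R_\epsilon=\mathsf V_m. \tag{6.4}
$$

*This value is approached by estimators that use $F_0$ and $W$ but not $w$. Moreover, $\mathsf V_m\to\mathsf V_\infty$ as $m\to\infty$, and Eq. (6.4) holds with $\mathsf V_\infty$ for the calibrated model.*

*Proof.* See Appendix D. ∎

The condition $M\Delta^2\to0$ makes an $O(\Delta)$ bias negligible and is used only for the upper bound. By Theorem 1, the conditions on $M$ describe the range in which $\beta_\mu$ is resolvable but moments of order above $2n$ are not.

**Corollary 2.** *Suppose that all $N$ photons share one unknown PSF with $|\Psi|^2=w$. In the regime of Theorem 3, the local minimax constant is the calibrated value $\mathsf V_\infty$.*

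*Proof.* The risk is at least the calibrated risk. Grouping the photons into frames of size $m$ bounds the constant above by $\mathsf V_m$ for every $m\ge n+1$. ∎

Thus, to leading order in $\Delta$, every central moment is adaptive in Stein's sense [18] with respect to a static PSF. This complements the two-source result of Ref. [10], which is exact at any separation.

As examples, let an overbar denote an average over $Y_2,\dots,Y_m$, or over distinct pairs of them. Then

$$
u_1=Y_1-\overline{Y},\qquad u_2=Y_1^2-2Y_1\overline{Y}-\overline{Y^2}+2\,\overline{YY'}.
$$

Together with $\bar g_1=(m-1)g_1/m$, these give

$$
\mathsf V_m=\begin{cases}\dfrac{m}{m-1}\,\dfrac{\beta_2}{g_1},&\mu=2,\\[3mm]
\dfrac{\beta_2}{\bar g_2},&\mu=3,\\[3mm]
\dfrac{4}{\bar g_2}\Big(\beta_4-\beta_2^2+\dfrac{4\beta_2^2}{m-2}\Big),&\mu=4.\end{cases} \tag{6.5}
$$

The first line is Eq. (2.2). At $m=2$ it gives the factor of two that Ref. [10] found for a particular receiver. Here that factor is a limit for all measurements, including those that are collective across frames.

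## VII. Conclusion

The quantum-limited scaling of moment estimation does not require a known PSF. In the ideal model studied here, it requires only that $m_*$ photons share one, and $m_*$ depends on nothing but the order of the moment and the dimension. In one dimension, the cost of shorter frames is given by an exact exponent and the cost of longer ones by an exact constant.

The exponents below the threshold and the constants above it remain open for $d\ge2$. Nearly degenerate sets of pupil points may affect those exponents. We have also assumed known frame boundaries, a shift-invariant PSF, no background light, and noiseless storage and processing of the photons. How these idealizations affect the thresholds, and how to realize the measurement optically for $m\ge3$, are natural next questions.

## Appendix A: Proof of Lemma 1(b)

Part (a) gives one inequality. For the other we average over random phases, as in the theory of quantum reference frames [19].

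Partition $\mathbb R^d$ into cubes $C$ of side $\varepsilon$ and put $w_C=\int_Cw$. For $w_C>0$, let $|C\rangle$ be the normalized restriction of $\sqrt w$ to $C$. Take $\Psi_l=\sqrt w\,e^{i\varphi_l}$, where $\varphi_l$ is constant on each cube and all these constants are independent and uniform on $[0,2\pi)$.

Replacing $k$ in $e^{-i\Delta k\cdot Y}$ by the center of its cube changes $\psi_Y$ by $O(\varepsilon)$ in norm. A frame is then a superposition of the vectors $|C_1,\dots,C_m\rangle$. The phase average removes all coherence between tuples that are not permutations of each other. Tuples with a repeated cube have total weight at most $\binom m2\max_Cw_C$.

A set of $m$ distinct cubes has weight $m!\prod_aw_{C_a}$. This is the probability that $K\sim w^{\otimes m}$ occupies those cubes. For any such $K$, labeled so that $k_a\in C_a$, the conditional vector is within $O(\varepsilon)$ of the image of $\phi_{\mathbf Y}$ under the isometry

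$$
f\mapsto(m!)^{-1/2}\sum_\pi f(\pi)\,|C_{\pi(1)},\dots,C_{\pi(m)}\rangle.
$$

Starting from the reduced model, apply this isometry and discard $K$. If two points share a cube, output any fixed state. This channel does not depend on $F$, and it reproduces the phase-averaged frame to within $O(\varepsilon+\max_Cw_C)$ in trace norm, uniformly in $F$.

The error vanishes as $\varepsilon\to0$ because $w$ is integrable. Since $L$ is fixed and the loss is bounded, any estimator for Eq. (3.2) yields estimators for the reduced model whose worst-case risk is, in the limit, no larger.

## Appendix B: Proof of Proposition 1

Write $r=r(\mu)\ge1$ and $D=D_r$. Below, $\operatorname{poly}(K)$ denotes a bound $C(1+|K|)^C$ that is uniform in $F$ and $\Delta$.

**The observable.** Form the $D\times(D+1)$ matrix of the monomials of degree less than $r$, evaluated at $k_1,\dots,k_{D+1}$. Let $v(K)\in\mathbb R^m$ consist of its signed maximal minors, padded with zeros. Then

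$$
\sum_av_aP(k_a)=0\quad\text{whenever }\deg P<r. \tag{B1}
$$

For even $\mu$, put $v'=v$. For odd $\mu$, define $v'$ in the same way with $k_{D+2}$ in place of $k_{D+1}$. The products $v_av'_b$ are homogeneous polynomials in $K$ of a common degree $t_0$.

Put $\tilde v(\pi)=v_{\pi(1)}$, and define $\tilde v'$ likewise. After the measurement in Lemma 1(a), measure

$$
h_K=\tfrac12\big(i^\mu|\tilde v'\rangle\langle\tilde v|+\text{h.c.}\big).
$$

By Lemma 2 and Eq. (B1), both $\tilde v$ and $\tilde v'$ are orthogonal to all polynomials of degree less than $r$ in $K_\pi$. Taylor's theorem then gives

$$
\operatorname{tr}\tau_Kh_K^2\le\Delta^{2r}\operatorname{poly}(K),\qquad
\Big|\operatorname{tr}\tau_Kh_K-\sum_{t=0}^{\mu}\Delta^tB_t(K)\Big|\le\Delta^{\mu+1}\operatorname{poly}(K). \tag{B2}
$$

Each $B_t$ is a homogeneous polynomial of degree $t_0+t$, and

$$
B_\mu(K)=\frac1{\mu!}\,\mathbb E_{\pi,\pi',\mathbf Y}\Big\{v_{\pi(1)}v'_{\pi'(1)}\big[(K_\pi-K_{\pi'})\cdot\mathbf Y\big]^\mu\Big\},
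$$

with $\pi$ and $\pi'$ independent and uniform.

**The signal.** Moments of order $\mu$ arise only from the terms that contain a single $Y_j$. For $j\ne1$, the average of $v_{\pi(1)}$ given $\pi(j)=a$ is $-v_a/(m-1)$. Hence

$$
B_\mu(K)=\frac{\sum_{a,b}v_av_b'\,\mathbb E[(k_a-k_b)\cdot Y]^\mu}{\mu!\,m(m-1)}+(\text{a polynomial in lower moments}). \tag{B3}
$$

Choose a reference configuration $K^0$, which need not lie in the pupil. Its first $D$ points are the lattice $\{\alpha\in\mathbb N_0^d:|\alpha|<r\}$, rotated so that its first axis is $\xi$. Polynomial interpolation of degree less than $r$ is uniquely solvable on this lattice. Take $k_{D+1}=r\xi$ and, for odd $\mu$, $k_{D+2}=-\xi$. Any remaining points are arbitrary.

By uniqueness, $v(K^0)$ is a nonzero multiple of the $r$th finite difference on $0,\xi,\dots,r\xi$. For odd $\mu$, $v'(K^0)$ is a nonzero multiple of the same difference shifted by $-\xi$. The first term in Eq. (B3) is therefore a nonzero multiple of $\beta_\mu$ times the coefficient of $z^\mu$ in

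$$
[2\sinh(z/2)]^{2r}e^{\iota z}.
$$

That coefficient is positive because $\mu\ge2r+\iota$. It thus suffices to estimate $B_\mu(K^0)$ and the lower moments.

**The weights.** Let $\mathbf b(K)$ list the monomials in $K$ of degree at most $t_0+\mu$. Put $\Xi=L^{-1}\sum_l\mathbf b(K_l)\mathbf b(K_l)^\top$, where $K_l$ is the record of frame $l$. For a unit vector $\mathbf c$,

$$
\Pr\big(|\mathbf c^\top\mathbf b(K_l)|\le\varepsilon\big)\le\int_{|\mathbf c^\top\mathbf b|\le\varepsilon}W^{\otimes m}.
$$

The right side tends to zero with $\varepsilon$, uniformly in $\mathbf c$. This follows from compactness and dominated convergence, since the zero set of a nonzero polynomial is null. Hence $\mathbb E\,\Xi\ge c_0>0$ for all admissible $\Psi_l$. By Chebyshev's inequality, $\Xi\ge c_0/2$ except with probability $O(1/L)$. In the exceptional case the estimator outputs zero.

Let the vector $\mathbf t$ represent the linear functional that takes the homogeneous part of degree $t_0+\mu$ of a polynomial and evaluates it at $K^0$. The weights $a_l=\mathbf t^\top\Xi^{-1}\mathbf b(K_l)$ obey $|a_l|\le\operatorname{poly}(K_l)$ and

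$$
\frac1L\sum_la_lB_t(K_l)=\begin{cases}0,&t<\mu,\\ B_\mu(K^0),&t=\mu.\end{cases}
$$

Let $x_l$ be the outcome of $h_{K_l}$. The outcomes are independent given the records. By Eq. (B2), the statistic $\Delta^{-\mu}L^{-1}\sum_la_lx_l$ estimates $B_\mu(K^0)$ with mean-square error $O(\Delta^2+L^{-1}\Delta^{2r-2\mu})$.

**Induction.** First moments vanish, so the case $\mu=2$ is complete. For $m\ge3$, Eq. (5.1) and $D_{r-1}+1\le D_r$ imply $r(\mu+1)\le r(\mu)+1$. Hence $\mu-r(\mu)$ is nondecreasing in $\mu$.

Split the frames into a fixed number of nearly equal groups. Use one group for $B_\mu(K^0)$ and, by induction, the others for the finitely many lower directional moments that are needed. The polynomial in Eq. (B3) is Lipschitz on bounded sets, so Eq. (5.2) follows.

## Appendix C: The information bound for Theorem 2

Let $d=1$ and $m\le n$, and keep all moments of order less than $\mu$ fixed. Put $q_a=\Delta k_a$ and $\varepsilon=\max_a|q_a|$. We show that $J(\sigma_K)\le C\varepsilon^{2(2n+1-m)}$. If $\varepsilon$ exceeds a fixed $\varepsilon_0$, this follows from Lemma 4 with $A=s/2$.

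Otherwise, let $f_j$ be the divided difference of $q\mapsto e^{iqY}$ at $q_1,\dots,q_{j+1}$, for $0\le j<m$. Explicitly,

$$
f_j(Y)=\sum_{t\ge j}H_{t-j}(q_1,\dots,q_{j+1})\frac{(iY)^t}{t!},\qquad|H_{t-j}|\le\binom tj\varepsilon^{t-j},
$$

where $H_t$ is the complete homogeneous symmetric polynomial. Thus $f_j=(iY)^j/j!+O(\varepsilon)$. For small enough $\varepsilon_0$, the Gram matrix of the $f_j$ is uniformly positive definite, however closely the points cluster.

The score $s$ is orthogonal to $Y^t$ for $t<\mu$, so

$$
s_{ij}\equiv\langle f_i,sf_j\rangle=O(\varepsilon^{\mu-i-j}).
$$

Since $|f_j|^2$ is even in $Y$, the diagonal entries obey $s_{jj}=O(\varepsilon^{2n-2j})$ for both parities of $\mu$.

Define $A$ on the span of the $f_j$ by setting $\langle f_i,Af_j\rangle$ equal to $s_{ij}$ for $i<j$, to $s_{jj}/2$ for $i=j$, and to zero for $i>j$. Let $A$ vanish on the orthocomplement.

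Newton's interpolation formula gives $e_{k_a}=\sum_jf_j\prod_{b\le j}(q_a-q_b)$. Hence $A$ satisfies the hypothesis of Lemma 4, and

$$
\|Ae_{k_a}\|\le C\max_{i\le j<m}\varepsilon^j|s_{ij}|.
$$

The diagonal terms are $O(\varepsilon^{2n-(m-1)})$. The others are $O(\varepsilon^{\mu-(m-2)})$, which is no larger because $\mu\ge2n-1$. Lemma 4 gives the claim.

## Appendix D: Proof of Theorem 3

### 1. The relevant block

Take $K$ with distinct points. Let $\mathcal E_0\subset\ell^2(S_m)$ be the constants. Let $\mathcal E$ be the span of the functions $\pi\mapsto f(\pi(j))$ with $\sum_af(a)=0$, and let $\mathcal E'$ be the orthocomplement of $\mathcal E_0\oplus\mathcal E$.

Under relabelings of the photons, $\mathcal E$ is the isotypic component of the standard representation of $S_m$, which has dimension $m-1$. The operators $\tau_K$, $\dot\tau_K$, and $Q_j$ commute with these relabelings. By Schur's lemma they preserve the three subspaces, and

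$$
\tau_K|_{\mathcal E}\cong\tau'\otimes I_{m-1},
$$

where $\tau'$ is the compression of $\tau_K$ to the zero-mean functions of $\pi(1)$.

Let $\chi_1,\dots,\chi_{m-1}$ be the nonconstant orthonormal polynomials of the uniform measure on $\{k_a\}$, with positive leading coefficients. Define the orthogonal vectors

$$
z_j(\pi)=\frac{j!\,(-i)^j}{\Delta^j\sqrt{\hat g_j}}\,\chi_j(k_{\pi(1)}).
$$

Lemma 2 gives

$$
\langle z_j,\phi_{\mathbf Y}\rangle=u_j(\mathbf Y)+O(\Delta),\qquad\|z_j\|^{-2}=\frac{\Delta^{2j}\hat g_j}{(j!)^2}. \tag{D1}
$$

The error is uniform in $\mathbf Y$, and in $K$ on compact sets of configurations with distinct points.

Put $U_{ij}=\mathbb E\,u_iu_j$ and $\zeta=m/(m-1)$. The matrix $U$ is positive definite. In $u_j$, the coefficient of $Y_1^j$ is $1$, and that of each other $Y_b^j$ is $-1/(m-1)$. Since $\beta_1=0$,

$$
U_{ij}=\zeta\beta_{i+j}+(\text{a polynomial in }\beta_2,\dots,\beta_{i+j-2}). \tag{D2}
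$$

### 2. Lower bound

Keep the mean and the moments of orders up to $2n-2$ fixed. The kernel of $\tau_K$ is a product of characteristic functions, each equal to $1+O(\Delta^2)$. Therefore

$$
\dot\tau_K(\pi,\pi')=\sum_{t=2n-1}^{2n}\dot\beta_t\frac{(-i\Delta)^t}{t!}\sum_j\big(k_{\pi(j)}-k_{\pi'(j)}\big)^t+O(\Delta^{2n+1}). \tag{D3}
$$

The displayed terms vanish on $\mathcal E'$. There $Q_i\dot\tau_KQ_j=O(\Delta^{\max(2n+1,\,i+j)})$, so Lemma 5 bounds the information of this block by $O(\Delta^{2n+1})$.

The term $t=2n-1$ is antisymmetric and has zero expectation in any real vector. The block $\mathcal E_0$ therefore contributes $O(\Delta^{4n})$.

For the remaining block, put $\Gamma_{ij}=\langle z_i,\tau_Kz_j\rangle$. By Eq. (D1), $\Gamma\to U$ and $\dot\Gamma\to\dot U$. Write $\Gamma=\tilde\Lambda\tilde\Lambda^\dagger$, with $\tilde\Lambda$ the lower-triangular Cholesky factor. Then $\tau'=ZZ^\dagger$ with $Z_{ij}=\tilde\Lambda_{ij}/\|z_i\|$. The Cauchy–Schwarz argument of Lemma 4 gives

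$$
J(\tau')\le4\sum_i\|z_i\|^{-2}\sum_j|\partial_\theta\tilde\Lambda_{ij}|^2.
$$

Rows $i>n$ contribute $O(\Delta^{2n+2})$.

Row $i<n$ of $\tilde\Lambda$ is a smooth function of the leading $i\times i$ block of $\Gamma$. By Eq. (D3), $\dot\Gamma_{ab}=O(\Delta^{2n-1-a-b})$, and antisymmetry improves the diagonal entries to $O(\Delta^{2n-2a})$. That block of $\dot\Gamma$ is thus $O(\Delta^{2n-2i})$, and the row contributes $O(\Delta^{4n-2i})=O(\Delta^{2n+2})$.

Only row $n$ survives. Let $\Lambda$ be the Cholesky factor of $U$. By Eq. (D2), the only nonzero derivatives in its $n$th row are $x_1=\dot\Lambda_{n,n-1}$ and $x_2=\dot\Lambda_{nn}$. They obey

$$
\zeta\dot\beta_{2n-1}=\Lambda_{n-1,n-1}x_1,\qquad 
\zeta\dot\beta_{2n}=2\Lambda_{n,n-1}x_1+2\Lambda_{nn}x_2. \tag{D4}
$$

For $n=1$, the terms involving $x_1$ are absent. Altogether,

$$
\limsup_{\Delta\to0}\Delta^{-2n}J(\tau_K)\le\frac{4(m-1)\hat g_n}{(n!)^2}\,(x_1^2+x_2^2). \tag{D5}
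$$

At $\theta=0$, $\eta_m$ equals $\Lambda_{n-1,n-1}^2$ for odd $\mu$ and $\Lambda_{n,n-1}^2+\Lambda_{nn}^2$ for even $\mu$. The minimum of $4(x_1^2+x_2^2)$ subject to $\dot\beta_\mu=1$ is therefore $4^\iota\zeta^2/\eta_m$. Choose $p$ to attain it. The average of the right side of Eq. (D5) over $K$ is then continuous in $\theta$ and equals $m/\mathsf V_m$ at $\theta=0$.

Equation (4.5) allows Fatou's lemma to be used in Eq. (4.3). Letting $M\to\infty$ and then $\theta_0\to0$ gives $\liminf M\mathsf R_\epsilon\ge\mathsf V_m$ for every $\epsilon>0$.

### 3. Upper bound

Let $c_j$ attain the first minimum in Eq. (6.2). Put $u=u_\ell-\sum_jc_ju_j$ and $z=z_\ell-\sum_jc_jz_j$. Let $z'=z$ for even $\mu$ and $z'=z_n$ for odd $\mu$. Measure

$$
h_K=\frac1{2m}\big(|z\rangle\langle z'|+|z'\rangle\langle z|\big)\otimes I_{m-1}
$$

on $\mathcal E$, with the value zero on its orthocomplement.

Let $\mathcal C$ be a compact set of configurations with distinct points. Uniformly in $F$ and $K\in\mathcal C$, Eqs. (D1) and (D2) give

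$$
\operatorname{tr}\tau_Kh_K=\beta_\mu+P(\beta_2,\dots,\beta_{2n-2})+O(\Delta),
$$

$$
\operatorname{tr}\tau_Kh_K^2=\frac{m-1}{m^2}\,\frac{(n!)^2}{4^\iota\Delta^{2n}\hat g_n}\big[\mathbb E_Fu^2+O(\Delta)\big],
$$

where $P$ is a known polynomial. The second formula uses $\|z_j\|=O(\Delta)\|z_n\|$ for $j<n$.

Reserve $\lceil L\Delta\rceil$ frames for estimating $P$. By Proposition 1, the mean-square error of that estimate is $O(\Delta^2+\Delta/M)=o(1/M)$.

Average the outcomes of the other frames with weights proportional to $\hat g_n(K_l)1_{\mathcal C}(K_l)$, and subtract the estimate of $P$. For any fixed $\delta>0$, the sum of the unnormalized weights exceeds $(1-\delta)L\,\mathbb E_K[\hat g_n1_{\mathcal C}]$ except with probability $O(1/L)=o(1/M)$.

The squared conditional bias of the average is $O(\Delta^2)=o(1/M)$. Also $\mathbb E_Fu^2\le\eta_m+O(\epsilon)$. Hence

$$
\limsup M\mathsf R_\epsilon\le\frac{m-1}{m}\,\frac{(n!)^2[\eta_m+O(\epsilon)]}{4^\iota(1-\delta)\,\mathbb E_K[\hat g_n1_{\mathcal C}]}.
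$$

Let $\delta\to0$, let $\mathcal C$ exhaust the configurations, and let $\epsilon\to0$. This proves Eq. (6.4).

### 4. Long frames

Taking the expectation inside the minimum shows that $\bar g_n\le g_n$. The law of large numbers gives $\hat g_n\to g_n$ almost surely as $m\to\infty$. Fatou's lemma then yields $\bar g_n\to g_n$.

Expand Eq. (3.4) in powers of $Y_1$. Each coefficient is a linear combination of U-statistics of $Y_2,\dots,Y_m$ with monomial kernels. The weights in this combination are sums of products of roots of unity over distinct indices. By inclusion–exclusion, they are fixed polynomials in the sums $\sum_{a=1}^{m-1}\omega^{at}=-1$ with $1\le t\le j$, so they do not depend on $m$.

The U-statistics converge in $L^2$ to their means. Hence $u_j$ converges to a monic polynomial of degree $j$ in $Y_1$. Its coefficient of $Y_1^{j-1}$ is $-j\beta_1=0$.

Moreover, $\mathbb E\,u_j=0$, because a cyclic relabeling of the $Y_b$ multiplies this expectation by $\omega^j\ne1$. The limits of $u_1,\dots,u_{n-2}$ therefore span the zero-mean polynomials of degree at most $n-2$. It follows that $\eta_m\to\eta_\infty$ and $\mathsf V_m\to\mathsf V_\infty$.

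### 5. The calibrated model

Grouping the photons into frames bounds the calibrated constant above by every $\mathsf V_m$, and hence by $\mathsf V_\infty$. It remains to prove the lower bound.

Use a submodel of the type in Appendix D 2. Let $P_j$ be the real orthonormal polynomials of $F_\theta$, and now define $\Lambda$ by $Y^i=\sum_{j\le i}\Lambda_{ij}P_j$ with $\Lambda_{ii}>0$. If $\Pi$ projects onto the polynomials of degree at most $n$, then

$$
\Pi s\Pi=|f\rangle\langle P_n|+|P_n\rangle\langle f|,\qquad f=\frac{x_1P_{n-1}+x_2P_n}{\Lambda_{nn}},
$$

where $x_1$ and $x_2$ obey Eq. (D4) with $\zeta=1$. For $n=1$, $x_1=0$.

Let $\varpi(k)=k^n+\sum_{j<n}\varpi_jk^j$ attain $g_n$, and put

$$
y_j=(i\Delta)^{n-j}\,\frac{j!\,\Lambda_{nn}}{n!\,\Lambda_{jj}}\,\varpi_j,\qquad y=\sum_{j<n}y_j^*P_j.
$$

Take

$$
A=\tfrac12(1+\Pi)s(1-\Pi)+|f\rangle\langle P_n|+|f\rangle\langle y|-|y\rangle\langle f|-\frac{y_{n-1}x_1}{\Lambda_{nn}}|P_{n-1}\rangle\langle P_{n-1}|.
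$$

Since $y_{n-1}$ is purely imaginary, the last three terms form an anti-Hermitian operator. Hence $A+A^\dagger=s$.

We have $\langle P_j,e_k\rangle=(i\Delta k)^j\Lambda_{jj}/j!+O(|\Delta k|^{j+1})$. The first term of $Ae_k$ is $O(\Delta^{n+1})$, and the last two cancel at order $\Delta^n$. What remains is

$$
Ae_k=\frac{(i\Delta)^n}{n!}\,\varpi(k)\,(x_1P_{n-1}+x_2P_n)+O\big(\Delta^{n+1}(1+|k|)^{n+1}\big).
$$

Lemma 4 gives $\limsup\Delta^{-2n}J(\rho)\le4g_n(x_1^2+x_2^2)/(n!)^2$. The minimization in Appendix D 2 makes the right side equal to $1/\mathsf V_\infty$ at $\theta=0$. Lemma 3 and Corollary 1 complete the proof as before.
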